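# The Cost of Avoiding Repeated Samples in Iteratively Regularized Aggregated Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Yousefian minimize a strongly convex function over the minimizers of a sum of $m$ nondifferentiable convex functions. The lower level error bound of their incremental method after $N$ passes is at best of order $m/\sqrt N$. They asked whether the aggregated methods IAG, SAG, SAGA and MISO can be regularized in the same way. We prove that regularized versions of all four converge to the bilevel solution under suitable diminishing parameters, and we study how far they improve the bound.

We interpolate between SAG and IAG by forbidding the reuse of a component for $\tau$ iterations, $0\le\tau\le m-1$. With tuned constant parameters and $N\gtrsim\ln(2m)$, the expected lower level error is $O((\sqrt m+\tau)/\sqrt N)$, apart from the regularization bias. Our main result is a planar example on which the error is $\Omega(\tau/\sqrt N)$, for every averaging rule and all nonincreasing parameter sequences with suitably bounded initial values. It applies when $\tau\gtrsim\sqrt{m\ln(2mN)}$, and to IAG for every $N$ once $m$ exceeds an absolute constant. Within this parameter class, IAG therefore cannot improve the order of the incremental bound, while SAG gains a factor $\sqrt m$. The gain begins to erode at $\tau\approx\sqrt m$, up to a logarithmic factor.

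## I. Introduction

This paper concerns the selection problem

$$\text{minimize } h(x)\quad\text{subject to } x\in X^*\triangleq\arg\min_{y\in X}f(y),\qquad f\triangleq\sum_{i=1}^m f_i, \tag{P}$$

in the setting of [1].

**Assumption 1 (Problem properties).**

- (a) The set $X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $D$.
- (b) The functions $f_i$ and $h$ are convex and finite near $X$. Their subgradients on $X$ have norms at most $C_f$ and $C_h$, respectively.
- (c) The function $h$ is $\mu_h$-strongly convex, with $\mu_h>0$.

### A. Example problems

With $f_i=\max\{0,q_i\}$, problem (P) minimizes $h$ under a feasible system of convex constraints $q_i\le0$. With hinge losses $f_i$ and an elastic net $h$, it favors a sparse classifier among those of least training loss. The components are nondifferentiable in both cases.

### B. Existing methods

A *pass* consists of $m$ component subgradient evaluations. We quote lower level errors after $N$ passes in units of $C_fD$, omitting regularization terms.

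**(i) Deterministic bilevel methods.** The IR-IG method [1] visits the functions $f_i+\lambda h/m$ cyclically while $\lambda$ decreases. Its bound [1, Lemma 6] is at best of order $m/\sqrt N$. Kaushik and Yousefian [2] obtained rates at both levels for a related method. The near-optimal method of [3] uses full subgradients and gives $m/\sqrt N$ up to logarithms.

**(ii) Random orders.** Without aggregation, independent sampling gives $\sqrt{m/N}$ [4], and iterative regularization extends to unbiased subgradients [5]. Random reshuffling gives $m^{3/4}/\sqrt N$ for single-level problems [6], [7].

**(iii) Aggregated methods.** IAG [8], SAG [9], SAGA [10] and MISO [11] keep one stored vector per component. Their standard analyses, including the recent unified treatment [12] of the first three, rely on smoothness. For nondifferentiable functions, one can charge an old subgradient an error proportional to its age, as in [13]. This gives $m/\sqrt N$ for both IAG and SAG.

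**(iv) Lower bounds.** General oracle arguments give $\sqrt{m/N}$ [14], and also $m/N$ for deterministic methods [15]. Neither excludes a large gain from IAG.

### C. Main contributions

Remark 1 of [1] asks about iteratively regularized versions of the four methods in (iii). Theorem 1 proves their convergence. Theorems 2 and 3 show that IAG and SAG have different worst-case rates, although both use subgradients that are about $m$ iterations old. To our knowledge, this separation and the transition in Table I are new.

**Table I.** Worst-case lower level errors of Algorithm 1 for $N\gtrsim\ln(2m)$, with nonincreasing parameters satisfying (12). See Corollary 2.

| Waiting period | Method | Order of the error |
|---|---|---|
| $\tau=0$ | IR-SAG | $\sqrt{m/N}$ |
| $\tau\le\sqrt m$ | intermediate | $\sqrt{m/N}$ |
| $\tau\gtrsim\sqrt{m\ln(2mN)}$ | intermediate | $\tau/\sqrt N$ |
| $\tau=m-1$ | IR-IAG | $m/\sqrt N$ |

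The upper bound uses an energy function in the spirit of those for momentum methods [16] and delay equations [17]. The lower bound uses a persistent oscillation of the kind familiar from delayed relay feedback [18]. The treatment of SAGA and MISO is a routine martingale argument, included to complete the answer.

**Notation.** We write $f^*=\min_Xf$, $x_h^*$ for the solution of (P), $h^*=h(x_h^*)$, and $\mathcal P_X$ for Euclidean projection. The letters $C,c$ denote positive absolute constants that may change between occurrences. Subgradients $g_{f_i}(x)$ and $g_h(x)$ are chosen by fixed measurable rules.

Section II states the methods. Sections III and IV give convergence and rates, Section V gives the lower bounds, and Section VI concludes.

## II. Algorithm outline

Fix an integer $0\le\tau\le m-1$ and put $q=m-\tau$.

> **Algorithm 1 (Iteratively regularized aggregated subgradient method).**
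>
> Choose $x_0\in X$ and distinct indices $i_{-\tau},\dots,i_{-1}$. Set $y_1=\dots=y_m=0$ and $S_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Draw $i_t$ uniformly from $A_t=\{1,\dots,m\}\setminus\{i_{t-\tau},\dots,i_{t-1}\}$.
> 2. Compute $g_t=g_{f_{i_t}}(x_t)+\frac{\lambda_t}{m}g_h(x_t)$.
> 3. Set $o_t=y_{i_t}$, overwrite $y_{i_t}$ by $g_t$, and set $S_t=S_{t-1}+g_t-o_t$.
> 4. Set $x_{t+1}=\mathcal P_X(x_t-\gamma_tS_t)$.

Thus $|A_t|=q$, and $S_t$ is the sum of the table. For $\tau=0$ the indices are independent, and we obtain **IR-SAG**. For $\tau=m-1$ they are cyclic, and we obtain **IR-IAG**.

The other two methods use $\tau=0$.

- **IR-SAGA** replaces $S_t$ in step 4 by $S_{t-1}+m(g_t-o_t)$.
- **IR-MISO** stores points $z_1,\dots,z_m$, initially $x_0$. It overwrites $z_{i_t}$ by $x_t-m^2\gamma_tg_t$ and sets $x_{t+1}=\mathcal P_X(\frac1m\sum_iz_i)$.

**Assumption 2.** The sequences $\{\gamma_t\}$ and $\{\lambda_t\}$ are deterministic, positive and nonincreasing.

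Assumptions 1 and 2 hold throughout.

## III. Convergence analysis

Adding a constant to $h$ does not affect the methods, so in Sections III and IV we assume $\max_Xh=0$. Define

$$F_{i,t}=f_i+\frac{\lambda_t}{m}h,\qquad F_t=\sum_iF_{i,t},\qquad G=C_f+\frac{\lambda_0C_h}{m},\qquad\Gamma_T=\sum_{t=0}^{T-1}\gamma_t.$$

For $t<0$, let $x_t,\gamma_t,\lambda_t$ equal their values at $t=0$. On $X$ we have

$$0\le F_{i,t}-F_{i,t-1}\le\nu_t\triangleq(\lambda_{t-1}-\lambda_t)C_hD/m,\qquad\sum_t\nu_t\le GD.$$

Let $\ell_{i,t}$ be the linearization stored for component $i$ after iteration $t$ of Algorithm 1. If $i$ was last selected at time $s\ge0$, this is $F_{i,s}(x_s)+g_s^T(\,\cdot-x_s)$. Before its first selection, it is the constant $\min_XF_{i,0}$. In both cases its slope is $y_i$, and $\ell_{i,t}\le F_{i,t}$ on $X$. Put

$$e_{i,t}=F_{i,t}(x_t)-\ell_{i,t}(x_t),\qquad\varepsilon_t=\sum_ie_{i,t},\qquad p_t=\frac{x_t-x_{t+1}}{\gamma_t},\qquad K_t=\frac{\gamma_t}{2}\|p_t\|^2.$$

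For $x\in X$ we have $F_t(x)\ge F_t(x_t)-\varepsilon_t+S_t^T(x-x_t)$. Nonexpansiveness of the projection gives

$$\tfrac12\|x_{t+1}-x\|^2\le\tfrac12\|x_t-x\|^2-\gamma_t\big(F_t(x_t)-F_t(x)\big)+\gamma_t\varepsilon_t+\tfrac12m^2G^2\gamma_t^2. \tag{1}$$

Charging each entry for its age would give $\varepsilon_t$ of order $m^3G^2\gamma_t$. The next lemma replaces $m^3$ by $m(m+\tau^2)$ on average.

**Lemma 1 (Error of the table).** Consider Algorithm 1. For $0\le s<T$, let

$$M_s=mK_{s-1}+\varepsilon_{s-1}+F_{s-1}(x_{s-1})-\min_XF_{s-1}+\sum_{r=s-\tau}^{s-1}K_r.$$

Then

$$\mathbb E\sum_{t=s}^{T-1}\Big(K_t+\frac{\varepsilon_t}{m}\Big)\le C\Big(\mathbb EM_s+(m+\tau^2)G^2\Gamma_T+m\sum_t\nu_t+mGD\,\mathbf 1_{s<\tau}\Big). \tag{2}$$

In particular,

$$\mathbb E\sum_{t=0}^{T-1}\varepsilon_t\le C\big(m^2GD+m(m+\tau^2)G^2\Gamma_T\big). \tag{3}$$

*Proof.* The projection satisfies $(S_t-p_t)^T(x-x_{t+1})\ge0$ for all $x\in X$. Use this at time $t$ with $x=x_t$, and at time $t-1$ with $x=x_{t+1}$. We get

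$$\|p_t\|^2\le S_t^Tp_t\le(p_{t-1}+g_t-o_t)^Tp_t. \tag{4}$$

Hence $\|p_t\|\le\|p_{t-1}+g_t-o_t\|$.

Let $b_t=(F_{i_t,t}-\ell_{i_t,t-1})(x_t)\ge0$ be the error removed at time $t$. The vector $g_t-o_t$ is a subgradient of $F_{i_t,t}-\ell_{i_t,t-1}$ at $x_t$, so

$$(g_t-o_t)^T(x_{t-1}-x_t)\le e_{i_t,t-1}+\nu_t-b_t.$$

Since $\gamma_t\le\gamma_{t-1}$ and $\|g_t-o_t\|\le2G$, it follows that

$$K_t\le K_{t-1}+e_{i_t,t-1}-b_t+\nu_t+2G^2\gamma_{t-1}. \tag{5}$$

For $1\le j\le\tau$, Lipschitz continuity gives $e_{i_{t-j},t}\le\rho_t$, where

$$\rho_t=\sum_{r=t-\tau}^{t-1}\big(2G\gamma_r\|p_r\|+\nu_{r+1}\big)+GD\,\mathbf 1_{t<\tau}.$$

Let $B_t=\sum_{i\in A_{t+1}}e_{i,t}$. The point $x_t$ and the old table are determined before $i_t$ is drawn. Therefore

$$q\,\mathbb Ee_{i_t,t-1}=\mathbb EB_{t-1},\qquad\mathbb E\sum_{i\in A_t\setminus\{i_t\}}e_{i,t}=(q-1)\mathbb Eb_t.$$

Also $e_{i_t,t}=0$ and $A_{t+1}=(A_t\setminus\{i_t\})\cup\{i_{t-\tau}\}$. Consequently,

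$$\mathbb EB_t\le\mathbb E[(q-1)b_t+\rho_t],\qquad\mathbb E\varepsilon_t\le m\,\mathbb E[b_t+\rho_t],\qquad\varepsilon_t\le B_t+\tau\rho_t. \tag{6}$$

By (4), the model value $a_t=\sum_i\ell_{i,t}(x_t)=F_t(x_t)-\varepsilon_t$ satisfies

$$a_t=a_{t-1}-\gamma_{t-1}S_{t-1}^Tp_{t-1}+b_t\le a_{t-1}-2K_{t-1}+b_t.$$

Combining this with (5) and (6), the energy $\Phi_t=2qK_t+2B_t+a_t$ obeys

$$\mathbb E\Phi_t\le\mathbb E[\Phi_{t-1}-b_t-2K_{t-1}+2\rho_t]+2q\nu_t+4qG^2\gamma_{t-1}. \tag{7}$$

We sum (7) over $s\le t<T$. By (6),

$$\Phi_{T-1}\ge2K_{T-1}+\min_XF_{s-1}-\tau\rho_{T-1},\qquad\Phi_{s-1}\le2M_s+\min_XF_{s-1}.$$

The inequality $2G\tau\gamma_r\|p_r\|\le\frac12K_r+4\tau^2G^2\gamma_r$, used for $r\ge0$, shows that both $\sum_{t=s}^{T-1}\rho_t$ and $\tau\rho_{T-1}$ are at most

$$\Pi=\tfrac12\sum_{t=s}^{T-1}K_t+\tfrac12M_s+4\tau^2G^2\Gamma_T+\tau\sum_t\nu_t+\tau GD\,\mathbf 1_{s<\tau}.$$

Thus

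$$\mathbb E\sum_{t=s}^{T-1}(b_t+2K_t)\le\mathbb E[2M_s+3\Pi]+2q\sum_t\nu_t+8qG^2\Gamma_T.$$

Move the term $\frac32\sum K_t$ contained in $3\Pi$ to the left. This bounds $\mathbb E\sum(b_t+K_t)$, and hence $\mathbb E\Pi$, by the right side of (2). The middle inequality in (6) then gives (2). Finally, $M_0\le2mGD$ gives (3). ∎

**Lemma 2 (SAGA and MISO).** Consider IR-SAGA or IR-MISO, and fix $x\in X$. There are $V_t\ge0$ with $V_0=\frac12\|x_0-x\|^2$, vectors $d_t$, and martingale differences $\chi_t$ such that

$$V_{t+1}\le V_t-\gamma_t\big(F_t(x_t)-F_t(x)\big)+\tfrac12\|d_t\|^2+\chi_t. \tag{8}$$

They satisfy

$$\|x_{t+1}-x_t\|\le\|d_t\|,\qquad\mathbb E\chi_t^2\le D^2\,\mathbb E\|d_t\|^2,\qquad\sum_{t=0}^{T-1}\mathbb E\|d_t\|^2\le18m^2G^2\sum_{t=0}^{T-1}\gamma_t^2.$$

If $\sum_{t\ge0}\gamma_t^2<\infty$, then $V_t-\frac12\|x_t-x\|^2\to0$ almost surely.

*Proof.* Let $\mathbb E_t$ denote expectation given the history before $i_t$ is drawn. Then $m\mathbb E_tg_t\in\partial F_t(x_t)$. In both cases we take $\chi_t=(d_t-\mathbb E_td_t)^T(x_t-x)$.

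For IR-SAGA, take $V_t=\frac12\|x_t-x\|^2$ and $d_t=-\gamma_t(S_{t-1}+m(g_t-o_t))$. The claims follow from $\mathbb E_td_t=-\gamma_tm\mathbb E_tg_t$ and $\|d_t\|\le3mG\gamma_t$.

For IR-MISO, let $w_t$ be the mean of the stored points before iteration $t$. Take

$$d_t=w_{t+1}-w_t,\qquad V_t=\Psi(w_t),\qquad\Psi(w)=\tfrac12\|w-x\|^2-\tfrac12\operatorname{dist}(w,X)^2.$$

The gradient $\nabla\Psi(w)=\mathcal P_X(w)-x$ is nonexpansive. Moreover,

$$\mathbb E_td_t=\frac{x_t-w_t}{m}-\gamma_tm\mathbb E_tg_t,\qquad V_t-\tfrac12\|x_t-x\|^2=(w_t-x_t)^T(x_t-x)\in\big[0,D\|w_t-x_t\|\big].$$

These facts give (8).

For the stored points before iteration $t$, let $P_t=\frac1m\sum_i\mathbb E\operatorname{dist}(z_i,X)^2$ and $Q_t=\frac1m\sum_i\mathbb E\|z_i-w_t\|^2$. Convexity gives $\mathbb E\|w_t-x_t\|^2\le P_t$. With $\eta_t=m^2G\gamma_t$,

$$P_{t+1}\le(1-\tfrac1m)P_t+\tfrac1m\eta_t^2,\qquad Q_{t+1}\le(1-\tfrac1m)Q_t+\tfrac2m(P_t+\eta_t^2).$$

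Since $P_0=Q_0=0$, the partial sums satisfy $\sum P_t\le\sum\eta_t^2$ and $\sum Q_t\le4\sum\eta_t^2$. The remaining claims follow from these bounds and $\mathbb E\|d_t\|^2\le3m^{-2}(P_t+Q_t+\eta_t^2)$. ∎

**Theorem 1 (Convergence).** Suppose $\lambda_t\to0$, $\sum_{t\ge0}\gamma_t\lambda_t=\infty$ and $\sum_{t\ge0}\gamma_t^2<\infty$. Then $x_t\to x_h^*$ almost surely for Algorithm 1 with any $\tau$, for IR-SAGA, and for IR-MISO.

*Proof.* Summation by parts in (3) gives $\sum_{t\ge0}\gamma_t\mathbb E\varepsilon_t<\infty$. By (1), or by Lemma 2 and martingale convergence, each method therefore satisfies

$$V_{t+1}\le V_t-\gamma_t\big(F_t(x_t)-F_t(x_h^*)\big)+\zeta_t,$$

where almost surely $\sum\zeta_t$ converges, $\|x_{t+1}-x_t\|\to0$, and $V_t-\frac12\|x_t-x_h^*\|^2\to0$. We conclude with a last-visit argument, as in [19].

Fix $\eta>0$. By strong convexity, the compact set

$$\{x\in X:\ \|x-x_h^*\|\ge\eta,\ h(x)\le h^*+\mu_h\eta^2/4\}$$

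does not meet $X^*$, so $f-f^*$ is bounded away from zero on it. For all large $t$, the inequality $\|x_t-x_h^*\|\ge\eta$ thus implies $F_t(x_t)-F_t(x_h^*)\ge\lambda_t\mu_h\eta^2/4$.

Since $\sum\gamma_t\lambda_t=\infty$, the iterates visit the $\eta$-ball around $x_h^*$ infinitely often. If $s$ is the last visit before a large time $t$, then $V_t\le V_{s+1}+\sum_{r=s+1}^{t-1}\zeta_r$. Hence $\limsup_t\|x_t-x_h^*\|\le\eta$. ∎

## IV. Rate analysis

From now on $T=mN$, with $N\ge1$ an integer. Let $\bar x_N$ be the mean of $x_t$ over $0\le t<T$, and let $\hat x_N$ be the mean over $m\lfloor N/2\rfloor\le t<T$.

**Theorem 2 (Upper bounds).**

(a) Algorithm 1 satisfies

$$\mathbb Ef(\bar x_N)-f^*\le\frac CT\Big(\frac{D^2}{\gamma_{T-1}}+m(m+\tau^2)G^2\Gamma_T+m^2GD+C_hD\sum_{t=0}^{T-1}\lambda_t\Big).$$

(b) Let $\lambda_t\equiv\lambda$ and $\gamma_t\equiv\gamma=D/\big(mG\sqrt{(m+\tau^2)N}\big)$. Then Algorithm 1 satisfies

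$$\mathbb Ef(\hat x_N)-f^*\le\mathcal E+\lambda C_hD,\qquad\mathbb Eh(\hat x_N)-h^*\le\mathcal E/\lambda,$$

where

$$\mathcal E=CGD\Big(\frac{\sqrt m+\tau}{\sqrt N}+\frac{me^{-cN}}{N}\Big).$$

(c) With the parameters of (b) and $\tau=0$, IR-SAGA and IR-MISO satisfy the same two inequalities at $\bar x_N$, with $\mathcal E=CGD\sqrt{m/N}$.

*Proof.* (a) Divide (1), with $x=x_h^*$, by $\gamma_t$ and sum. The distance terms contribute at most $D^2/(2\gamma_{T-1})$. Apply (3), the bound $|h(x_t)-h^*|\le C_hD$, and convexity of $f$.

(b) Write $F=f+\lambda h$. Both inequalities follow from $\mathbb EF(\hat x_N)-\min_XF\le\mathcal E$. Define

$$Q_t=\mathbb E\Big[K_t+\frac{\varepsilon_t+F(x_t)-\min_XF}{m}\Big],\qquad U_s=\sum_{t=s}^{T-1}Q_t,\qquad A=GD\sqrt{(m+\tau^2)N}.$$

Here $\nu_t=0$ and $D^2/(m\gamma)=(m+\tau^2)G^2\Gamma_T=A$. Sum (1) from $s$ to $T-1$ at the minimizer of $F$, and use (2). This gives $U_0\le C(mGD+A)$ and, for an absolute constant $C_1$,

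$$U_s\le C_1\big(mQ_{s-1}+U_{s-m}-U_s+A\big),\qquad m\le s<T.$$

For $1\le j\le N-2$, average this inequality over $jm<s\le(j+1)m$. Since $U_s$ is nonincreasing,

$$U_{(j+1)m}\le2C_1\big(U_{(j-1)m}-U_{(j+1)m}\big)+C_1A.$$

Iteration yields $U_{m\lfloor N/2\rfloor}\le C(e^{-cN}mGD+A)$. By convexity, $\mathbb EF(\hat x_N)-\min_XF\le2U_{m\lfloor N/2\rfloor}/N$.

(c) Take expectations in (8), sum, and use convexity. ∎

The exponents used in [1] give selection and a rate with one schedule.

**Corollary 1.** Let $0<\epsilon<0.5$, $k=\lfloor t/m\rfloor$, and

$$\gamma_t=\frac{D}{mG\sqrt{m+\tau^2}\,(k+1)^{0.5+0.5\epsilon}},\qquad\lambda_t=\frac{C_f\sqrt{m+\tau^2}}{C_h(k+1)^{0.5-\epsilon}}.$$

Then Algorithm 1 converges to $x_h^*$ almost surely, and

$$\mathbb Ef(\bar x_N)-f^*\le C\,C_fD\Big(\frac{\sqrt m+\tau}{N^{0.5-\epsilon}}+\frac mN\Big).$$

*Proof.* Here $G\le2C_f$. Apply Theorems 1 and 2(a). ∎

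## V. Lower bounds

For $\delta>0$, consider the following instance in the variables $x=(u,v)$, started at $x_0=(1,1)$:

$$X=[-1,1]\times[0,1],\qquad f_i=\max\{|u|-\delta v,\ \delta v\}\ \text{ for all }i,\qquad h=\tfrac12\big(u^2+(v-1)^2\big). \tag{9}$$

Here $f^*=0$ and $f\ge m\delta v$. Only subgradients taken in the thin strip $|u|\le2\delta v$ push $v$ down.

Small steps move $v$ too slowly. With larger steps, we show that $u$ oscillates and rarely lies in the strip. Overwriting old entries acts on $u$ as friction with delay $\tau$, and such friction feeds an oscillation of half-period $\tau$.

The following lemma describes one half-oscillation in rescaled time.

**Lemma 3.** Let $0<a\le10^{-3}$ and $\omega\ge1000a$. Let $\sigma:\mathbb R\to[-1,1]$ be measurable, with $\sigma=1$ on $(0,L)$, and put

$$z(r)=\int_0^\infty e^{-\omega(\rho-1)_+}\sigma(r-\rho)\,d\rho. \tag{10}$$

(a) The function $z$ is 2-Lipschitz, and it is nondecreasing on $[0,L]$. If $L\ge1+1/\omega$, then $z(L)\ge1$.

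(b) Suppose also that $\sigma=-1$ on $(a-1,0)$, $z(0)\le-\frac12$, $L\ge\frac1{20}$, and $\int_0^Lz\ge-a/4$. Then $L\ge1-a$ and $z(L)\ge\frac12$.

*Proof.* Write $z=R+Y$, where $R(r)=\int_{r-1}^r\sigma$. Then $|\omega Y|\le1$, and almost everywhere

$$z'=\sigma-\omega Y,\qquad Y'(r)=\sigma(r-1)-\omega Y(r).$$

This gives the Lipschitz and monotonicity claims. If $L\ge1+1/\omega$, then $z(L)\ge1+(1-2/e)/\omega\ge1$.

For (b), put $b=1-a$, $I(r)=\int_0^rz$, and $J(r)=I(r)+r(1-r)/2$. On $[0,\min\{L,b\}]$ we have

$$2r-1\le R(r)\le2r-1+2(a-r)_+.$$

Integrating the equation for $z$ gives, on this interval,

$$J'+\omega J\le\omega\big(\min\{2ar,a^2\}-r(1-r)/2\big)\le0.$$

Since $J(0)=0$, we obtain $I(r)\le-r(1-r)/2$ there. If $L<b$, this contradicts $I(L)\ge-a/4$. Hence $L\ge b$, and

$$\int_0^bY=I(b)-\int_0^bR\le ab/2.$$

Suppose $z(L)<\frac12$. On $[b,L]$ we have $R\ge1-2a$, so $Y\le-\frac12+2a$ there.

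We have $Y'\le2$ on $(0,a)$ and $Y'\le0$ on $(a,b)$. Thus the mean of $Y$ over any $[r,b]\subset[0,b]$ exceeds its mean over $[0,b]$ by at most $2a$. It follows that $\int_r^bY\le3a$. Since $Y$ is 2-Lipschitz, we also have

$$\int_{b-\rho}^bY\le3a-\rho/2+\rho^2\qquad\text{for }0\le\rho\le\tfrac14.$$

Therefore

$$\int_0^LrY(r)\,dr\le\int_0^b\Big(\int_r^bY\Big)dr\le3a-\frac1{96}\le-\frac a\omega.$$

Integration by parts now gives

$$Lz(L)=I(L)+\frac{L^2}2-\omega\int_0^LrY(r)\,dr\ge\frac{L^2}{2}+\frac{3a}4>\frac L2,$$

a contradiction. ∎

**Theorem 3 (A planar lower bound).** There are absolute constants $\theta\in(0,\frac12)$ and $C_0$ with the following property. Suppose

$$\tau\ge C_0\min\big\{q,\ \sqrt{q\ln(2T)}\big\} \tag{11}$$

and

$$\gamma_0\tau^2\le\theta,\qquad\lambda_0\le\theta m. \tag{12}$$

Run Algorithm 1 on (9) with $\delta=\theta\tau/(m\sqrt N)$. With probability at least $\frac12$,

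$$f(x)-f^*\ge\frac{\theta\tau}{2\sqrt N}\qquad\text{for every }x\in\operatorname{conv}\{x_0,\dots,x_T\}.$$

If $\tau\ge C_0q$, this holds for every realization. In particular, it holds for IR-IAG whenever $m\ge C_0+1$ and (12) is satisfied.

*Proof.* We first fix a small absolute constant $\alpha$, then $\theta\le\alpha^2$ sufficiently small in terms of $\alpha$, and then $C_0$ sufficiently large. Constants in $O(\cdot)$ do not depend on these choices. By (11), we may assume $\tau\ge1/\theta$. Write $x_t=(u_t,v_t)$. It suffices to show that $v_t\ge\frac12$ for all $t\le T$.

**Step 1: Small stepsizes.** Put $\gamma_*=\delta/(\theta\tau^2)$. Let $T_*$ be the first $t<T$ with $\gamma_t<\gamma_*$, or $T$ if there is none. The second coordinate of every table entry is at most $\delta$. Between times $T_*$ and $T$, the variable $v$ can therefore fall by at most $T\gamma_*m\delta=\theta$. It remains to prove that $v_t=1$ for all $t\le T_*$.

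**Step 2: The table.** For the rest of the proof, $g_t,o_t,S_t$ denote first coordinates, and hats denote second coordinates. Set $g_t=\hat g_t=0$ for $t<0$. With $\kappa_t=\lambda_t/m\le\theta$, we have $|g_t|\le2$ and $|S_t-S_{t-1}|\le4$.

The entries indexed by $A_{t+1}$ sum to

$$Y_t=S_t-\sum_{j=0}^{\tau-1}g_{t-j}.$$

Thus $\xi_t=o_t-Y_{t-1}/q$ is a martingale difference, with $|\xi_t|\le4$. For $\beta=1-1/q$ we have $Y_t=\beta Y_{t-1}+g_{t-\tau}-\xi_t$. With the convention $0^0=1$, this gives

$$S_t=\sum_{j\ge0}k_jg_{t-j}-\sum_{j=0}^t\beta^j\xi_{t-j},\qquad k_j=\beta^{(j-\tau)_+}. \tag{13}$$

The weights $k_j$ are nonincreasing and sum to $m$.

Define $\hat\xi_t$ in the same way while $v_0=\dots=v_t=1$, and set it to zero afterwards. These are martingale differences bounded by $2\delta$, and the analogue of (13) holds as long as $v$ has stayed at $1$.

Consider the bounds

$$\Big|\sum_{j=0}^t\beta^j\xi_{t-j}\Big|\le\theta\tau,\qquad\Big|\sum_{j=0}^t\beta^j\hat\xi_{t-j}\Big|\le\theta\tau\delta\qquad(0\le t<T), \tag{14}$$

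and, for every integer interval $\mathcal I\subset[0,T)$,

$$\Big|\sum_{s\in\mathcal I}\xi_s\Big|\le\theta\tau\sqrt{|\mathcal I|/q},\qquad\Big|\sum_{s\in\mathcal I}S_{s-1}\xi_s\mathbf 1_{|S_{s-1}|\le\tau}\Big|\le\theta\tau^2\sqrt{|\mathcal I|/q}. \tag{15}$$

There are at most $4T^2$ inequalities here. By Azuma's inequality and $\sum_j\beta^{2j}\le q$, each fails with probability at most $2\exp(-\theta^2\tau^2/(32q))$. If $\tau\ge C_0\sqrt{q\ln(2T)}$, they all hold with probability at least $\frac12$.

If $\tau\ge C_0q$, then (14) always holds, because $\sum_j\beta^j=q$. We use (15) only when $\tau\le\alpha^2q$. The rest of the argument is deterministic given the required bounds.

**Step 3: Visits to the strip.** Call a time $s\ge0$ *central* if $|u_s|\le2\delta$. We prove by induction on $t\le T_*$ that

$$\text{for all }0\le s\le t:\quad v_s=1,\ \text{ and }|S_{s-1}|\ge\tau/3\text{ if }s\text{ is central}. \tag{16}$$

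This holds for $t=0$. Assume it for some $t<T_*$.

Suppose $s\le t$ is central, say with $S_{s-1}\ge\tau/3$. Each step from time $s$ until time $\min\{t,s+\tau/24\}$ uses a sum $S_r\ge\tau/6$. It therefore lowers $u$ by at least $\gamma_*\tau/6$, or ends at $u=-1$. This interval thus contains at most $1+24\theta\tau$ central times. Covering the central times by such intervals shows that

$$\text{any }\tau\text{ consecutive times up to }t\text{ contain }O(\theta\tau)\text{ central times}. \tag{17}$$

For $s\ge0$, let $\sigma_s=1$ if $u_s>0$ and $\sigma_s=-1$ otherwise. Set $\sigma_s=0$ for $s<0$. At noncentral times $s\le t$ we have $|g_s-\sigma_s|\le\theta$. Hence, over any $\tau$ consecutive times up to $t$,

$$\sum_s|g_s-\sigma_s|=O(\theta\tau). \tag{18}$$

**Step 4: The second coordinate stays at one.** For $0\le s\le t$, we have $\hat g_s=-\delta$ if $s$ is noncentral, and $\hat g_s\le\delta$ otherwise. If no central time has occurred, then $\hat S_t\le0$.Otherwise $t>\tau$. Indeed, $|S_r|\le2(r+1)$ gives $1-u_s\le\gamma_0s(s+1)\le2\theta$ for $s\le\tau$. By (17), we then have

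$$\sum_{j=0}^{J-1}\hat g_{t-j}\le-\delta\tau/2\qquad\text{for every }J\ge\tau.$$

Summation by parts expresses $\sum_jk_j\hat g_{t-j}$ as a convex combination of these partial sums. Equations (13) and (14) give $\hat S_t<0$. In both cases $v_{t+1}=1$.

It remains to prove the second assertion of (16) at time $t+1$. Call $s\ge1$ a *switch* if $\sigma_s\ne\sigma_{s-1}$. A *run* is a maximal interval of nonnegative times on which $\sigma_s$ is constant.

**Step 5: The case $\tau\le\alpha^2q$.** For $s\le t$ we have $g_s\in\partial\psi_s(u_s)$, where

$$\psi_s(u)=(|u|-2\delta)_++\tfrac12\kappa_su^2.$$

Define the energy

$$H_s=\tfrac12S_{s-1}^2+\psi_s(u_s)/\gamma_{s-1}.$$

We claim that $H_s\ge(\frac18-\alpha)\tau^2$ for all $s\le t+1$. This suffices, since $\psi_s(u_s)/\gamma_{s-1}\le\theta\tau^2$ at central times.

By (12), $H_0\ge\tau^2/8$. Suppose the claim first fails at $s_1\le t+1$. Let $s_0<s_1$ be the last earlier time with $H_{s_0}\ge\tau^2/8$. For $s_0<s\le s_1$,

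$$|S_{s-1}|\le\tau/2,\qquad|u_s|\le2\delta+\gamma_{s-1}\tau^2/8\le\gamma_{s-1}\tau^2<1.$$

Thus the projection of $u$ is inactive in these steps. For $s_0\le s<s_1$, we also have $|S_{s-1}|\le\tau$ and $|Y_{s-1}|\le3\tau$.

Convexity gives $\psi_s(u_{s+1})\ge\psi_s(u_s)-\gamma_sg_sS_s$. Moreover,

$$\tfrac12S_s^2-g_sS_s=\tfrac12(S_{s-1}-o_s)^2-\tfrac12g_s^2.$$

Using $\gamma_s\le\gamma_{s-1}$ and $u_{s+1}^2/\gamma_s\le\tau^2$, we obtain

$$H_{s+1}-H_s\ge-\frac{S_{s-1}Y_{s-1}}q-S_{s-1}\xi_s-2-(\kappa_s-\kappa_{s+1})\tau^2\qquad(s_0\le s<s_1). \tag{19}$$

We show that the first term is positive on average. Let $\mathcal J=\{s_0+1,\dots,s_1-1\}$. On any subinterval of $\mathcal J$ of length at most $3\tau$, the bound on $Y$ and (15) give $\sum o_r=O(\alpha\tau)$. With (18), this yields

$$S_{s'-1}-S_{s-1}=\sum_{r=s}^{s'-1}\sigma_r+O(\alpha\tau)\qquad(s,s'\in\mathcal J,\ s<s'\le s+3\tau). \tag{20}$$

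At a switch $s\in\mathcal J$ we have $|u_s|\le\gamma_{s-1}\tau/2$, so $\psi_s(u_s)/\gamma_{s-1}\le\tau$. The bounds on $H_s$ and the direction of the crossing then give

$$S_{s-1}=-\sigma_s\tau/2+O(\alpha\tau).$$

By (20), successive switches in $\mathcal J$ are therefore $\tau+O(\alpha\tau)$ apart. Since $|S_{s-1}|\le\tau/2$, no run occupies more than $\tau+O(\alpha\tau)$ times in $\mathcal J$.

It follows that on any $3\tau$ consecutive times in $\mathcal J$,

$$S_{s-1}=w(s)+O(\alpha\tau),$$

where $w$ is a triangular wave with slopes $\pm1$ and extreme values $\pm\tau/2$. In particular, $w(s-\tau)=-w(s)$. On the last $\tau$ of these times,

$$Y_{s-1}=S_{s-\tau-1}-\sum_{r=s-\tau}^{s-1}o_r=-w(s)+O(\alpha\tau).$$

The sum of $-S_{s-1}Y_{s-1}$ over these $\tau$ times is thus $\tau^3/12+O(\alpha\tau^3)\ge\tau^3/20$.

Put $J=s_1-s_0$. Disjoint blocks of this kind cover all but $O(\tau)$ times in $[s_0,s_1)$, so

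$$-\sum_{s=s_0}^{s_1-1}S_{s-1}Y_{s-1}\ge\frac{\tau^2J}{20}-O(\tau^3).$$

By (15), the martingale terms in (19) sum to at least $-\theta\tau^2(1+J/q)$. By (11), $2\le\theta\tau^2/q$. Summing (19) gives

$$-\alpha\tau^2>H_{s_1}-H_{s_0}\ge\Big(\frac1{20}-2\theta\Big)\frac{\tau^2J}{q}-O(\alpha^2\tau^2).$$

This is impossible for small $\alpha$, proving the claim.

**Step 6: The case $\tau>\alpha^2q$.** Now $m\le2\tau/\alpha^2$. Define $z$ by (10), with $\omega=\tau/q$ and $\sigma(r)=\sigma_{\lfloor\tau r\rfloor}$. Put $a=\alpha^2/1000$. We have

$$|S_s/\tau-z(r)|=O(\theta/\alpha^2)\qquad(0\le s\le t,\ s\le\tau r\le s+1). \tag{21}$$

Indeed, the noise in (13) is at most $\theta\tau$. Replacing $g$ by $\sigma$ costs $O(\theta\tau)\sum_{j\ge0}k_{j\tau}=O(\theta m)$, by (18). Passing to the integral costs $O(1)$, because its kernel is monotone and $\sum_{j\ge0}|e^{-j/q}-\beta^j|\le1$.

Consider $1\le s\le t+1$ with $\sigma_{s-1}u_s\le2\delta$. This includes all central times and all switches. Let $s'$ be the start of the run containing $s-1$, and put $L=(s-s')/\tau$. We claim that one of the following holds:

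- (i) $\sigma_{s-1}S_{s-1}\le-\tau/3$;
- (ii) $L\ge1-a$ and $\sigma_{s-1}z(s/\tau)\ge\frac12$.

By (21), either alternative gives $|S_{s-1}|\ge\tau/3$, as required. In case (i), $u$ moves away from zero, so a switch must satisfy (ii).

We prove the claim by induction over the runs. By symmetry, consider a run with $\sigma=1$. If $s-s'\ge m$, then $L\ge1+1/\omega$, and Lemma 3(a) gives (ii). This covers the first run, because $m$ steps move $u$ by at most $2m^2\gamma_0\le8\theta/\alpha^4<1-2\delta$.

Now consider a later run, with $s-s'<m$. Since $s'$ is a switch, $|u_r|\le2m(m+1)\gamma_0<1$ for $s'\le r\le s$, and the projection of $u$ is inactive. Alternative (ii) at $s'$ says that the previous run lasted at least $(1-a)\tau$ steps and that $z(s'/\tau)\le-\frac12$.

The Lipschitz bound on $z$ and (21) give $S_r\le-\tau/3$ for $s'\le r\le\min\{s-1,s'+\tau/20\}$. If $L\le\frac1{20}$, this proves (i).

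Suppose $L>\frac1{20}$, and let $I_J=\sum_{r=s'}^{s'+J-1}S_r$. These partial sums are negative for $1\le J\le\tau/20$. If $I_J\le-3\theta\tau^2$ for all $\tau/20<J\le\tau L$, then summation by parts with the nonincreasing stepsizes gives

$$u_s=u_{s'}-\sum_{r=s'}^{s-1}\gamma_rS_r\ge3\theta\tau^2\gamma_*=3\delta,$$

contrary to $u_s\le2\delta$. Hence $I_J>-3\theta\tau^2$ for some such $J$. By (21) and $J\le m$,

$$\int_{s'/\tau}^{(s'+J)/\tau}z\ge-O(\theta/\alpha^4)\ge-a/4.$$

Lemma 3(b), translated to $s'/\tau$, gives $J/\tau\ge1-a$ and $z((s'+J)/\tau)\ge\frac12$. Since $z$ is nondecreasing during the run, (ii) follows.

This completes the induction (16) and the proof. ∎

For short waiting periods we use the classical example from [14].

**Proposition 1.** For each method of Section II and any parameters, there are an instance in $\mathbb R^{T+1}$ with $C_f=C_h=\mu_h=1$ and $D=2$, and a subgradient rule, such that $f-f^*\ge m/\sqrt{T+1}$ on $\operatorname{conv}\{x_0,\dots,x_T\}$.

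*Proof.* Let $X$ be the unit ball, $f_i(x)=\max_jx^{(j)}$, $h(x)=\frac12\|x\|^2$ and $x_0=0$. Return the coordinate vector of the smallest maximizing index. By induction, $x_t$ is supported on the first $t$ coordinates. Thus $f\ge0$ on the convex hull, whereas $f^*=-m/\sqrt{T+1}$. ∎

To combine the bounds, consider all instances, in any dimension, with $\mu_h=1$ and $C_f,C_h,D\le3$, together with all starting points and subgradient rules. Let $\mathcal R(m,\tau,N)$ be the infimum of the worst-case expected lower level error of Algorithm 1 on this class. The infimum is over parameter sequences satisfying Assumption 2 and (12), and over all rules that output a point of $\operatorname{conv}\{x_0,\dots,x_T\}$.

**Corollary 2 (Tightness).** Let $N\ge C\ln(2m)$ for a sufficiently large absolute $C$. If $\tau\le\sqrt m$, or (11) holds, or $\tau=m-1$, then

$$\mathcal R(m,\tau,N)=\Theta\Big(\frac{\sqrt m+\tau}{\sqrt N}\Big).$$

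For all other $\tau$, the upper bound holds and is tight within a factor $O(\sqrt{\ln(2mN)})$.

*Proof.* Apply Theorem 2(b) with $C_f=C_h=D=3$ and $\lambda=\theta/\sqrt N$. Its stepsize satisfies $\gamma\tau^2\le1/\sqrt N\le\theta$, and its exponential term is dominated by $\sqrt{m/N}$.

The lower bounds follow from Theorem 3 and Proposition 1. If (11) fails, then $\tau=O(\sqrt{m\ln(2mN)})$. If it fails for $\tau=m-1$, then $m$ is bounded by an absolute constant. ∎

**Remark 1.** The components in (9) are identical, so no choice of cyclic order helps IR-IAG. On the same instance, IR-IG is the ordinary regularized subgradient method with $mN$ steps. With a tuned stepsize and averaging over all inner iterates, its error is $O(\sqrt{m/N})$ plus the regularization bias. Under (12), cyclic aggregation can therefore increase the error by a factor of order $\sqrt m$.

## VI. Concluding remarks

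All four aggregated methods suggested in [1] can be regularized to solve (P) without differentiability. For the parameter class of Corollary 2, IR-IAG stays at the order $m/\sqrt N$, IR-SAG reaches $\sqrt{m/N}$, and a waiting period satisfying (11) costs $\tau/\sqrt N$.

The planar lower bound is a finite-horizon statement, since $\delta$ depends on $N$, and its constants have not been optimized. It does not cover nonmonotone schedules, initial parameters violating (12), or aggregation with random reshuffling. Removing the logarithmic window above $\tau=\sqrt m$ also remains open.
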